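# The Mann-type splitting method in Hadamard manifolds: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaipunya, Khammahawong and Kumam stated that a Mann-type splitting method solves, on every Hadamard manifold, the inclusion problem for the sum of an inverse-strongly-monotone and a maximal monotone vector field. We show that this statement is true if and only if the manifold is flat. The counterexamples alternate between two step sizes, and one of them is given explicitly in the hyperbolic plane. We also give a short proof of a corrected theorem with curvature-dependent step conditions. In the flat case it is the original statement at full strength. On any Hadamard manifold it covers sufficiently small steps, bounded away from zero, provided that the iterates exist and that either the multivalued field is strongly monotone or the single-valued field vanishes at a solution.

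**MSC:** 47H05; 47J25; 53C20

**Keywords:** Hadamard manifolds; Inclusion problems; Inverse-strongly-monotone vector field; Forward–backward splitting; Jacobi field

## 1 Introduction

Given a single-valued operator $A$ and a multivalued operator $B$ on a Hilbert space, the inclusion problem asks for a point $x$ with
$$0\in A(x)+B(x). \tag{1}$$
Splitting methods, such as those of Lions and Mercier [1], treat the two operators separately. If $A$ is $\alpha$-inverse-strongly-monotone and $B$ is maximal monotone, then $I-\lambda A$ and $(I+\lambda B)^{-1}$ are nonexpansive for $0<\lambda\le2\alpha$, and the Mann iterates of their composition converge weakly to a solution, if there is one [2].

On Hadamard manifolds, resolvents were developed by Li et al. [3, 4], and methods for (1) were studied by Al-Homidan et al. [5] and by Ansari and Babu [6]. In 2021, Chaipunya, Khammahawong and Kumam [7] considered the iteration
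$$q_n=J^B_{\lambda_n}\big(\exp_{p_n}(-\lambda_nA(p_n))\big),\qquad p_{n+1}=\exp_{p_n}\big((1-\gamma_n)\exp_{p_n}^{-1}q_n\big). \tag{2}$$
Their main result, [7, Theorem 2], is the following.

**Statement C.** *Let $\Gamma$ be a nonempty closed geodesic convex subset of a Hadamard manifold $M$. Let $A$ be $\alpha$-inverse-strongly-monotone and $B$ maximal monotone on $\Gamma$, and suppose that (1) has a solution. If $0<\underline\gamma\le\gamma_n\le\overline\gamma<1$ and $0<\hat\lambda\le\lambda_n\le2\alpha$, then for every $p_0\in\Gamma$ the sequence $\{p_n\}$ converges to a solution.*

Our aim was a simpler proof of Statement C. **No proof at full strength is possible, because the statement is false.** Instead we prove a corrected theorem (Theorem 1), whose additional conditions disappear when $M$ is flat. We then show that Statement C fails on every non-flat $M$ (Theorem 2), and explicitly so in the hyperbolic plane (Example 1).

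The proof of Theorem 1 is the classical Euclidean argument together with one Jacobi field estimate, and we claim no novelty for its flat case. The closest earlier analysis of the forward step is that of Ghirardelli, Owren and Celledoni [8]. They use Jacobi fields to obtain nonexpansiveness in constant curvature, under further assumptions on $\nabla A$. Related estimates appear in [9]. For minimization problems, curvature-dependent analyses of gradient and forward–backward methods are given in [10–12]. Our counterexamples use the familiar fact that switching between two stable linear systems can produce an unstable one [13].

Sections 2 and 3 contain the tools and the one-step estimates. Section 4 proves the two theorems, Section 5 gives applications, and Section 6 presents the explicit example. The convergence proof uses only Lemmas 1, 3 and 4.

## 2 Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$ and curvature tensor $\mathcal R$. Parallel transport along the geodesic from $q$ to $p$ is written $\mathrm P_{p,q}$. Balls are closed, and curvature means sectional curvature. We use the following textbook facts.

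**Proposition 1** ([14, 15]).

(i) *For geodesics $\chi_1,\chi_2$, the function $t\mapsto d(\chi_1(t),\chi_2(t))$ is convex.*

(ii) *If $\chi:[0,1]\to M$ is the geodesic from $p$ to $q$, then for all $x\in M$,*
$$d^2(\chi(t),x)\le(1-t)d^2(p,x)+t\,d^2(q,x)-t(1-t)d^2(p,q).$$

(iii) *The function $d^2$ is smooth. At $p$, the gradient of $\frac12d^2(\cdot,y)$ is $-\exp_p^{-1}y$, and its Hessian $H$ satisfies $H\ge I$ and fixes $\exp_p^{-1}y$. Moreover,*
$$\langle Hv,v\rangle=\int_0^1\big(\|Y'\|^2-\langle\mathcal R(Y,\chi')\chi',Y\rangle\big)\,dt,$$
*where $Y$ is the Jacobi field along the geodesic $\chi$ from $p$ to $y$ with $Y(0)=v$ and $Y(1)=0$.*

(iv) *If the curvature is at least $-k^2$, where $k\ge0$, then $H\le(1+k\,d(p,y))I$. In the hyperbolic plane, $H$ has eigenvalues $1$ and $d(p,y)\coth d(p,y)$.*

**Lemma 1.** *Let $\chi:[0,1]\to M$ be a geodesic of length at most $r$, along which the curvature is at least $-k^2$. Let $Y$ be a Jacobi field along $\chi$ with $\|Y(0)+tY'(0)\|\le m$ for all $t\in[0,1]$. Then*
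$$\|Y(1)\|\le\|Y(0)+Y'(0)\|+(\cosh kr-1)m.$$

*Proof.* In a parallel frame, $Y''=Q(t)Y$ with $\|Q(t)\|\le k^2r^2$. Thus $Y=Y_0+\mathcal VY$, where
$$Y_0(t)=Y(0)+tY'(0),\qquad \mathcal VY(t)=\int_0^t(t-s)Q(s)Y(s)\,ds.$$
Iterating gives $Y=\sum_{j\ge0}\mathcal V^jY_0$, and $\|\mathcal V^jY_0(t)\|\le m(krt)^{2j}/(2j)!$ by induction. Sum these bounds over $j\ge1$. □

The next lemma is needed only for the counterexamples. It is a special case of the consequence of the stable manifold theorem used by Lee et al. [16], and we include the usual cone argument.

**Lemma 2.** *Let $G:M\to M$ be $C^1$, let $G(\Omega)\subseteq\Omega$, and let $dG$ be invertible at every point of $\Omega$. Suppose that $G(x)=x$, that $dG(x)$ has a simple real eigenvalue $\nu$ with $|\nu|>1$, and that its other eigenvalues have modulus at most $1$. Then $\{p\in\Omega:G^j(p)\to x\}$ has measure zero.*

*Proof.* Use normal coordinates at $x$ and the invariant splitting $T_xM=\mathbb Ru\oplus V$, where $u$ is an eigenvector for $\nu$. Choose $b\in(1,|\nu|)$ and a norm on $V$ with $\|dG(x)|_V\|\le b$. Give $su+v$ the norm $\max(|s|,\|v\|)$. On a small ball $U$ about $x$, the map $G-dG(x)$ is $\delta$-Lipschitz, where $\delta=(|\nu|-b)/2$.

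If two points of $U$ differ by $su+v$ with $\|v\|\le|s|$, then their images differ by $s'u+v'$ with
$$\|v'\|\le(b+\delta)|s|=(|\nu|-\delta)|s|\le|s'|.$$
Since $b+\delta>1$, the two orbits cannot both remain in $U$ unless $s=0$. Hence the closed set $E$ of points whose orbits remain in $U$ meets each line parallel to $u$ at most once. By Fubini's theorem, $E$ is null.

The set in the statement lies in $\bigcup_j(\Omega\cap G^{-j}(E))$. This union is null because $G^j$ is a local $C^1$ diffeomorphism near each point of $\Omega$. □

## 3 Problem formulations

Let $\Gamma\subseteq M$ be nonempty, closed and geodesic convex, and let $A(p)\in T_pM$ and $B(p)\subseteq T_pM$ for $p\in\Gamma$.

**Definition 1.** For $\alpha>0$, the field $A$ is *$\alpha$-inverse-strongly-monotone* if
$$\langle\mathrm P_{p,q}A(q)-A(p),\exp_p^{-1}q\rangle\ge\alpha\|\mathrm P_{p,q}A(q)-A(p)\|^2\qquad(p,q\in\Gamma).$$

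This is [7, Definition 8], since $\mathrm P_{p,q}\exp_q^{-1}p=-\exp_p^{-1}q$. By the Cauchy–Schwarz inequality such a field is Lipschitz, and hence continuous.

**Definition 2.** For $\mu\ge0$, the field $B$ is *$\mu$-monotone* if
$$\langle b,\exp_q^{-1}q'\rangle+\langle b',\exp_{q'}^{-1}q\rangle\le-\mu\,d^2(q,q') \tag{3}$$
whenever $b\in B(q)$ and $b'\in B(q')$. We say *monotone* when $\mu=0$ and *strongly monotone* when $\mu>0$. A monotone field is *maximal* if its graph contains every pair $(q,b)$, with $q\in\Gamma$ and $b\in T_qM$, that satisfies (3) with $\mu=0$ for all $(q',b')$ in the graph.

In particular, a maximal monotone field has a closed graph. For $\lambda>0$, $p\in\Gamma$ and $y\in M$, put
$$W_\lambda(p)=\exp_p(-\lambda A(p)),\qquad J^B_\lambda(y)=\{q\in\Gamma:\exp_q^{-1}y\in\lambda B(q)\}.$$

*Remark 1.* The proof in [7] depends on the claim that $W_\lambda$ is nonexpansive for $\lambda\le2\alpha$ [7, Lemma 5(i)]. That claim is derived from the inequality
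$$\langle v,\exp_p^{-1}q\rangle\le\langle v,\exp_p^{-1}r\rangle+\langle v,\mathrm P_{p,r}\exp_r^{-1}q\rangle,$$
asserted for all $p,q,r$ and $v$ in [7, Remark 2]. Applied to both $v$ and $-v$, it gives $\exp_p^{-1}q=\exp_p^{-1}r+\mathrm P_{p,r}\exp_r^{-1}q$. Taking norms yields the Euclidean law of cosines, so the inequality forces $M$ to be flat. Other identities with this defect are discussed in [17].

The following estimate replaces that claim.

**Lemma 3.** *Let $A$ be $\alpha$-inverse-strongly-monotone, and let $x,p\in\Gamma$ with $d(p,x)\le R$. Suppose that the curvature is at least $-k^2$, where $k\ge0$, on the ball of radius $3R+2\alpha\|A(x)\|$ about $x$. If $0<\lambda\le2\alpha/\cosh^2(2kR)$, then*
$$d(W_\lambda(p),W_\lambda(x))\le\cosh^2(k\lambda\|A(x)\|)\,d(p,x).$$

*Proof.* Assume $p\ne x$, and put $u=\exp_x^{-1}p$, $\delta=\|u\|$ and $v=\lambda(\mathrm P_{x,p}A(p)-A(x))$. Definition 1 gives $\langle u,v\rangle\ge(\alpha/\lambda)\|v\|^2$. Hence $\|v\|\le2\delta$ and
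$$\|u-v\|^2\le\delta^2-(2\alpha/\lambda-1)\|v\|^2\le\delta^2-\sinh^2(2kR)\|v\|^2.$$
By convexity, $\sinh(k\|v\|)\le\frac{\|v\|}{2\delta}\sinh(2kR)$. Therefore
$$\|u-v\|\le\delta-\frac{\sinh^2(2kR)\|v\|^2}{2\delta}\le\delta-\delta\sinh^2(k\|v\|). \tag{4}$$
In particular, $\|u-tv\|\le\delta$ for $t\in[0,1]$.

For $s,t\in[0,1]$, let $c(s)=\exp_x(su)$ and
$$\Sigma(s,t)=\exp_{c(s)}\big(-t\,\mathrm P_{c(s),x}(\lambda A(x)+sv)\big).$$
Each geodesic $\Sigma(s,\cdot)$ has length at most $r=\lambda\|A(x)\|+\|v\|$, so it lies in the given ball. The Jacobi field $Y=\partial_s\Sigma$ along it has $Y(0)=\mathrm P_{c(s),x}u$ and $Y'(0)=-\mathrm P_{c(s),x}v$. Convexity of $\cosh$ gives
$$\cosh kr-1\le\sinh^2(k\lambda\|A(x)\|)+\sinh^2(k\|v\|).$$
Lemma 1 and (4) now give $\|\partial_s\Sigma(s,1)\|\le\delta\cosh^2(k\lambda\|A(x)\|)$. The result follows because $\Sigma(\cdot,1)$ joins $W_\lambda(x)$ to $W_\lambda(p)$. □

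For the backward step we use the convexity argument behind the firm nonexpansiveness of resolvents [4].

**Lemma 4.** *If $B$ is $\mu$-monotone, $q\in J^B_\lambda(y)$ and $q'\in J^B_\lambda(y')$, then*
$$(1+\lambda\mu)\,d(q,q')\le d(y,y').$$

*Proof.* Assume $q\ne q'$. The function $g(t)=d(\exp_q(t\exp_q^{-1}y),\exp_{q'}(t\exp_{q'}^{-1}y'))$ is convex. The first variation formula and (3) give $g'(0)\ge\lambda\mu\,g(0)$. Hence $g(1)\ge g(0)+g'(0)\ge(1+\lambda\mu)g(0)$. □

Thus $J^B_\lambda(y)$ has at most one element, with which we identify it.

The last lemma of this section serves to check the hypotheses in the counterexamples. We write
$$N_\Gamma(p)=\{v\in T_pM:\langle v,\exp_p^{-1}q\rangle\le0\text{ for all }q\in\Gamma\}.$$

**Lemma 5.** *Let $X$ be a $C^1$ vector field on $M$ with $\langle\nabla_vX,v\rangle\ge0$ for all $v\in TM$.*

(i) *The field $X+N_\Gamma$ is maximal monotone on $\Gamma$.*

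(ii) *For $\lambda>0$, the map $\Phi_\lambda(q)=\exp_q(\lambda X(q))$ is a $C^1$ diffeomorphism of $M$, and its inverse $J^X_\lambda$ is nonexpansive.*

(iii) *If $X=\operatorname{grad}f$ and $\operatorname{Hess}f\le\alpha^{-1}I$ on $\Gamma$, then $X$ is $\alpha$-inverse-strongly-monotone on $\Gamma$.*

*Proof.* Let $u=\exp_p^{-1}q$. Then $\mathrm P_{p,q}X(q)-X(p)=Lu$, where $L$ is the mean of $\nabla X$ in a parallel frame along the geodesic from $p$ to $q$. Since $\langle Lu,u\rangle\ge0$, the field $X$ is monotone, and so is $X+N_\Gamma$. In case (iii), $L$ is symmetric with $0\le L\le\alpha^{-1}I$. Thus $\langle Lu,u\rangle\ge\alpha\|Lu\|^2$, which proves (iii).

For maximality, let $(q,b)$ satisfy (3) with $\mu=0$ against the graph of $X+N_\Gamma$. Given $z\in\Gamma$, take $q'=\exp_q(t\exp_q^{-1}z)$ and $b'=X(q')$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle b-X(q),\exp_q^{-1}z\rangle\le0$. Hence $b-X(q)\in N_\Gamma(q)$.

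Finally, $\Phi_\lambda$ does not decrease distances, by Lemma 4. So it is injective, its image is closed, and its differential is everywhere invertible. Its image is then also open, and therefore equals $M$. □

## 4 Mann-type splitting method

We first prove the corrected convergence theorem.

**Theorem 1.** *Let $\Gamma$ be a nonempty closed geodesic convex subset of a Hadamard manifold. Let $A$ be $\alpha$-inverse-strongly-monotone on $\Gamma$. Let $B$ be maximal monotone on $\Gamma$ and $\mu$-monotone for some $\mu\ge0$. Let $x$ solve (1), and let $\{p_n\}$ and $\{q_n\}$ satisfy (2) with $p_0\in\Gamma$.*

*Choose $R>0$ with $d(p_0,x)\le R$, and choose $k\ge0$ such that the curvature is at least $-k^2$ on the ball of radius $4R+2\alpha\|A(x)\|$ about $x$. Suppose that, for all $n$,*

(i) $0<\underline\gamma\le\gamma_n\le\overline\gamma<1$;

(ii) $0<\hat\lambda\le\lambda_n\le2\alpha/\cosh^2(2kR)$;

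(iii) $\sinh^2(k\lambda_n\|A(x)\|)\le\mu\lambda_n$.

*Then $\{p_n\}$ converges to a solution of (1).*

*Proof.* Since $-A(x)\in B(x)$, we have $x=J^B_\lambda(W_\lambda(x))$ for every $\lambda>0$. If $d(p_n,x)\le R$, then Lemmas 3 and 4 and condition (iii) give
$$d(q_n,x)\le\frac{\cosh^2(k\lambda_n\|A(x)\|)}{1+\mu\lambda_n}\,d(p_n,x)\le d(p_n,x).$$
Proposition 1(ii) then gives
$$d^2(p_{n+1},x)\le d^2(p_n,x)-\underline\gamma(1-\overline\gamma)\,d^2(p_n,q_n). \tag{5}$$
By induction, (5) holds for all $n$. Hence $d(p_n,x)\le R$ for all $n$, and $d(p_n,q_n)\to0$.

Along a subsequence, $p_n\to z\in\Gamma$ and $\lambda_n\to\lambda>0$. Along it, $q_n\to z$ and
$$B(q_n)\ni\lambda_n^{-1}\exp_{q_n}^{-1}W_{\lambda_n}(p_n)\longrightarrow-A(z).$$
The graph of $B$ is closed, so $z$ solves (1).

Monotonicity of $B$ at $(x,-A(x))$ and $(z,-A(z))$ gives $\langle\mathrm P_{x,z}A(z)-A(x),\exp_x^{-1}z\rangle\le0$. By Definition 1, $\|A(z)\|=\|A(x)\|$. Since also $d(z,x)\le R$, the curvature hypothesis of Lemma 3 holds at $z$. Therefore (5) holds with $z$ in place of $x$, from the first index at which $d(p_n,z)\le R$. Thus $d(p_n,z)$ is eventually nonincreasing and has a subsequence tending to $0$. So $p_n\to z$. □

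*Remark 2.* A suitable $k$ always exists, by compactness. If $\mu>0$ or $A(x)=0$, then there is $\lambda^*>0$ such that (ii) and (iii) hold whenever $0<\hat\lambda\le\lambda_n\le\lambda^*$.

**Corollary 1.** *Statement C holds when $M$ is flat.*

*Proof.* Take $k=\mu=0$ in Theorem 1. It remains only to note that the iterates exist. For a monotone $B$ with nonempty graph in Euclidean space and any $y$, the Debrunner–Flor theorem [2, Chapter 21] gives a point $q$ in the closed convex hull of the domain of $B$ such that $(q,(y-q)/\lambda)$ satisfies (3) with $\mu=0$ against the graph. Then $q\in\Gamma$, and maximality gives $q=J^B_\lambda(y)$. □

We now turn to the converse. Fix $x\in M$, orthonormal vectors $e,w\in T_xM$, and $\gamma\in(0,1)$. Put $\Pi=\operatorname{span}(e,w)$, and define a skew operator $S$ by
$$Se=w,\qquad Sw=-e,\qquad S|_{\Pi^\perp}=0.$$
Let $H_\lambda$ be the Hessian at $x$ of $\frac12d^2(\cdot,\exp_x(-\lambda e))$, and put $\theta(\lambda)=\langle H_\lambda^{-1}w,w\rangle$.

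**Lemma 6.** *Let $A$ be a $C^1$ vector field on $M$, and let $X$ be as in Lemma 5. Suppose that*
$$A(x)=e,\qquad\nabla A(x)=0,\qquad X(x)=-e,\qquad\nabla X(x)=\varepsilon S. \tag{6}$$
*Put $T_\lambda=J^X_\lambda\circ W_\lambda$ and $F_\lambda(p)=\exp_p((1-\gamma)\exp_p^{-1}T_\lambda(p))$. Then $F_\lambda$ is $C^1$ and fixes $x$. Its differential at $x$ is the identity on $\Pi^\perp$. On $T_xM/\Pi^\perp$, in the basis $(e,w)$, it induces the matrix*
$$L_\lambda=\gamma I+(1-\gamma)\big(I+\varepsilon\lambda\sqrt{\theta(\lambda)}\,K_\lambda\big)^{-1},\qquad K_\lambda=\begin{pmatrix}0&-\theta(\lambda)^{-1/2}\\ \theta(\lambda)^{1/2}&0\end{pmatrix}. \tag{7}$$

*Proof.* By Lemma 5(ii), $T_\lambda$ is $C^1$, and by (6) it fixes $x$. Let $V(p,y)=-\exp_p^{-1}y$. The points $y=W_\lambda(p)$ and $q=T_\lambda(p)$ satisfy
$$V(p,y)=\lambda A(p),\qquad V(q,y)=-\lambda X(q).$$
Differentiate both equations covariantly at $p=x$ in a direction $v$, and put $v'=dT_\lambda(x)v$. Both derivatives of $V$ are taken at $(x,\exp_x(-\lambda e))$, so the variation of $y$ contributes the same vector $\zeta$ to each:
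$$H_\lambda v+\zeta=0,\qquad H_\lambda v'+\zeta=-\varepsilon\lambda Sv'.$$
Subtracting gives $dT_\lambda(x)=(I+\varepsilon\lambda H_\lambda^{-1}S)^{-1}$. Also $dF_\lambda(x)=\gamma I+(1-\gamma)\,dT_\lambda(x)$.

The operator $H_\lambda$ is symmetric and fixes $e$. Hence $H_\lambda^{-1}S$ vanishes on $\Pi^\perp$, sends $w$ to $-e$, and sends $e$ to $\theta(\lambda)w$ modulo $\Pi^\perp$. This gives (7). □

Note that $K_\lambda^2=-I$ and that, for two step sizes $\tau_1,\tau_2$,
$$K_{\tau_2}K_{\tau_1}=-\operatorname{diag}(\kappa^{-1},\kappa),\qquad\kappa=\sqrt{\theta(\tau_2)/\theta(\tau_1)}. \tag{8}$$
For small $\varepsilon$, the linearized iteration thus moves slowly around an ellipse whose shape depends on the step size. By (8), quarter turns on two different ellipses combine to expand one direction.

**Theorem 2.** *Let $M$ be a non-flat Hadamard manifold, and let $\gamma_n\equiv\gamma\in(0,1)$. There are a unit ball $\Omega$ with center $x$, vector fields $A$ and $B$ on $\Gamma=\Omega$, and a periodic sequence $\{\lambda_n\}$ taking two values, such that:*

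(a) *the hypotheses of Statement C hold, the iterates exist, and $x$ is the only solution of (1);*

(b) *for almost every $p_0\in\Omega$, the sequence $\{p_n\}$ does not converge to $x$.*

*The ratios $\lambda_n/\alpha$ can be made arbitrarily small. If the curvature of $M$ is bounded below, one can instead take $\Gamma=M$, with $B$ single-valued and $C^1$.*

*Proof.* **Step 1: the fields.** Choose $x,e,w$ so that $\Pi$ has negative curvature. Use normal coordinates $\xi=\exp_x^{-1}p$, and put $\rho=\|\xi\|$. Let $\eta$ be a smooth function equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. In these coordinates, define two functions and a vector field by
$$\ell=\eta(\rho)\langle e,\xi\rangle,\qquad h=\psi(\rho)=(1+\rho^3)^{1/3},\qquad Z=\eta(\rho)S\xi.$$
Both $\ell$ and $Z$ are smooth and vanish for $\rho\ge\frac12$. The Christoffel symbols vanish at $x$, so $\operatorname{Hess}\ell(x)=0$ and $\nabla Z(x)=S$. As $S$ is skew, there is $C>0$ with
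$$|\operatorname{Hess}\ell(v,v)|+|\langle\nabla_vZ,v\rangle|\le C\rho\|v\|^2.$$

The function $h$ is $C^2$, and its gradient and Hessian vanish at $x$. We have $\psi'=\rho^2(1+\rho^3)^{-2/3}$ and $\psi''=2\rho(1+\rho^3)^{-5/3}$. Proposition 1(iii) gives
$$\operatorname{Hess}h\ge\min(\psi'',\psi'/\rho)\,I\ge\rho(1+\rho^3)^{-5/3}I,$$
which is at least $\frac12\rho I$ when $\rho\le\frac12$. For $0\le\varepsilon\le1$, set
$$f=2Ch+\ell,\qquad A=\operatorname{grad}f,\qquad X=\operatorname{grad}(2Ch-\ell)+\varepsilon Z.$$
Then $\operatorname{Hess}f\ge0$ and $\langle\nabla_vX,v\rangle\ge0$ on all of $M$, and (6) holds.

Let $\Omega=\{\rho\le1\}$, and take $\Gamma=\Omega$. Then $\operatorname{Hess}f$ is bounded on $\Gamma$. If the curvature is bounded below, this is also true for $\Gamma=M$, by Proposition 1(iv), since $\psi''$ is bounded and $\psi'\le\min(1,\rho^2)$. By Lemma 5, $A$ is $\alpha$-inverse-strongly-monotone on $\Gamma$ for some $\alpha$ independent of $\varepsilon$, and $B=X+N_\Gamma$ is maximal monotone.

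The Gauss lemma gives $Z\perp\operatorname{grad}\rho$. So for $p\ne x$, every element of $A(p)+B(p)$ has radial component at least $2C\psi'(\rho)>0$. Thus $x$ is the only solution.

**Step 2: the iteration.** Where $\rho\ge\frac12$, both $A$ and $X$ point radially outward. Hence $J^X_\lambda(\Omega)\subseteq\Omega$ for every $\lambda$, and $W_\lambda(\Omega)\subseteq\Omega$ when $\lambda\max_\Omega\|A\|\le\frac12$. By Lemma 4, $J^B_\lambda=J^X_\lambda$ on $\Gamma$. For such steps, (2) is therefore $p_{n+1}=F_{\lambda_n}(p_n)$, and $F_\lambda(\Omega)\subseteq\Omega$.

As $\lambda\to0$, the maps $W_\lambda$ and $\Phi_\lambda$ tend to the identity in $C^1(\Omega)$, uniformly in $\varepsilon\in[0,1]$. The same then holds for $T_\lambda$ and $F_\lambda$. Fix $\lambda^*\in(0,2\alpha]$, as small as desired and independent of $\varepsilon$, such that for $0<\lambda\le\lambda^*$ the inclusions above hold and $dF_\lambda$ is invertible on $\Omega$.

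**Step 3: the two step sizes.** Apply the integral formula of Proposition 1(iii) to $\langle H_\lambda w,w\rangle$. The integral of $\|Y'\|^2$ is at least $1$. The term $-\langle\mathcal R(Y,\chi')\chi',Y\rangle$ is nonnegative, and it is positive at $t=0$ by the choice of $\Pi$. Hence $H_\lambda w\ne w$. Since $I-H_\lambda^{-1}\ge0$, it follows that $\theta(\lambda)<1$.

On the other hand, $\theta(\lambda)\to1$ as $\lambda\to0$. We can therefore choose $\tau_1,\tau_2\in(0,\lambda^*]$ such that $\kappa>1$ in (8). This choice does not involve $\varepsilon$.

**Step 4: instability.** Put $c_i=(1-\gamma)\tau_i\sqrt{\theta(\tau_i)}$ and $m_i=\lfloor\pi/(2c_i\varepsilon)\rfloor$. By (7), $L_{\tau_i}=I-\varepsilon c_iK_{\tau_i}+O(\varepsilon^2)$. Hence, as $\varepsilon\downarrow0$,
$$L_{\tau_i}^{m_i}\to e^{-\frac\pi2K_{\tau_i}}=-K_{\tau_i},\qquad L_{\tau_2}^{m_2}L_{\tau_1}^{m_1}\to-\operatorname{diag}(\kappa^{-1},\kappa).$$
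Fix $\varepsilon>0$ so small that this product has one eigenvalue less than $-1$ and one in $(-1,0)$.

Let $\{\lambda_n\}$ consist of $m_1$ terms equal to $\tau_1$ followed by $m_2$ terms equal to $\tau_2$, repeated periodically. One period of (2) is the map $G=F_{\tau_2}^{m_2}\circ F_{\tau_1}^{m_1}$. By Lemma 6, $dG(x)$ has the two eigenvalues just found, and any others equal $1$. Lemma 2 now gives (b). □

Together, Corollary 1 and Theorem 2 show that **Statement C holds on $M$ if and only if $M$ is flat.**

## 5 Applications

We record what Theorem 1 gives for the two problems considered in [7, Section 5].

### 5.1 Convex minimization problems

Let $\phi\in C^2(M)$ satisfy $0\le\operatorname{Hess}\phi\le\alpha^{-1}I$. Let $\varphi:M\to\mathbb R$ be geodesic convex, with modulus of strong convexity $\mu\ge0$. Then $\partial\varphi$ is $\mu$-monotone. It is also maximal monotone, and its resolvents are defined on all of $M$ [3]. The zeros of $\operatorname{grad}\phi+\partial\varphi$ are the minimizers of $\phi+\varphi$, so Lemma 5(iii) and Theorem 1 give the following.

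**Corollary 2.** *For these functions, let $\Gamma=M$, $A=\operatorname{grad}\phi$ and $B=\partial\varphi$. If $x$ minimizes $\phi+\varphi$ and conditions (i)–(iii) of Theorem 1 hold, then (2) converges to a minimizer.*

### 5.2 Variational inequalities

The field $B=N_\Gamma$ is maximal monotone by Lemma 5(i), and its resolvent is the metric projection onto $\Gamma$ [4]. Theorem 1 with $\mu=0$ gives the following.

**Corollary 3.** *Let $A$ be $\alpha$-inverse-strongly-monotone on $\Gamma$, with $A(x)=0$ for some $x\in\Gamma$, and let $B=N_\Gamma$. Under conditions (i) and (ii) of Theorem 1, the iteration (2) converges to a point $z\in\Gamma$ with $\langle A(z),\exp_z^{-1}q\rangle\ge0$ for all $q\in\Gamma$.*

## 6 Numerical example

**Example 1.** Let $M=\Gamma$ be the hyperbolic plane, with metric $d\rho^2+\sinh^2\!\rho\,d\omega^2$ in polar coordinates about a point $x$. Define
$$f_\pm=\rho-\tanh\rho\pm\tanh\rho\cos\omega,\qquad A=\operatorname{grad}f_+,\qquad B=\operatorname{grad}f_-+\tfrac1{100}\,\partial_\omega.$$
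Take $\alpha=\frac25$ and $\gamma_n\equiv\frac23$. Let $\{\lambda_n\}$ consist of $646$ terms equal to $\frac45$ followed by $2371$ terms equal to $\frac15$, repeated periodically.

*The hypotheses of Statement C hold and $x$ is the only solution. Yet for almost every $p_0\in M$, the sequence $\{p_n\}$ does not converge to $x$.*

*Proof.* **The hypotheses.** The function $\tanh\rho\cos\omega$ is smooth. The function $\rho-\tanh\rho$ is $\rho^3$ times a smooth function, so it is $C^2$. Write $t=\tanh\rho$ and $s=1/\cosh\rho$. In the orthonormal frame $(\partial_\rho,\partial_\omega/\sinh\rho)$,
$$\operatorname{Hess}f_\pm=t\begin{pmatrix}2s^2(1\mp\cos\omega)&\pm s\sin\omega\\ \pm s\sin\omega&1\end{pmatrix}.$$
The determinant is $t^2s^2(1\mp\cos\omega)^2\ge0$, and the trace lies between $0$ and $5t-4t^3<\frac52$. Thus $0\le\operatorname{Hess}f_\pm\le\frac52I$.

The field $\partial_\omega$ is Killing, so its covariant derivative is skew. By Lemma 5, $A$ is $\frac25$-inverse-strongly-monotone, $B$ is maximal monotone, and $J^B_\lambda$ is defined everywhere. The radial component of $A+B$ is $2t^2$, so $x$ is its only zero.

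Condition (6) holds with $X=B$ and $\varepsilon=\frac1{100}$, where $e$ and $w$ are the directions $\omega=0$ and $\omega=\pi/2$. By Proposition 1(iv), $\theta(\lambda)=\tanh\lambda/\lambda$.

**Invertibility of $dF_\lambda$.** Let $0<\lambda\le\frac45$. Since $\|A\|\le t^2+s\le\frac54$, every forward step has length at most $1$. Lemma 1, with $Y(0)=v$ and $Y'(0)=-\lambda\nabla_vA$, gives $\|dW_\lambda\|\le\cosh1<2$. As the resolvent is nonexpansive, $\|dT_\lambda\|<2$.

Now $dF_\lambda(p)v=Y(\frac13)$, where $Y$ is the Jacobi field along the geodesic from $p$ to $T_\lambda(p)$ with $Y(0)=v$ and $Y(1)=v':=dT_\lambda(p)v$. If this geodesic has length $r$, then the tangential and normal components of $Y(\frac13)$, in a parallel frame, are positive multiples of
$$2v_1+v_1'\qquad\text{and}\qquad2\cosh(r/3)\,v_2+v_2'.$$
If both vanish, then $\|v'\|\ge2\|v\|$, which forces $v=0$. So $dF_\lambda$ is invertible everywhere.

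**The unstable eigenvalue.** For the two step sizes $\tau_i$, with block lengths $m_i$, put $\delta_i=\tau_i\sqrt{\theta(\tau_i)}/100$. By (7),
$$L_{\tau_i}=(I+\tfrac23\delta_iK_{\tau_i})(I+\delta_iK_{\tau_i})^{-1}.$$
Since $K_{\tau_i}^2=-I$, we get $L_{\tau_i}^{m_i}=r_i(\cos a_i\,I-\sin a_i\,K_{\tau_i})$, where
$$a_i=m_i\big(\arctan\delta_i-\arctan\tfrac23\delta_i\big),\qquad r_i=\Big(\frac{1+4\delta_i^2/9}{1+\delta_i^2}\Big)^{m_i/2}.$$

**Table 1.** Rounded values of these expressions

| $i$ | $\tau_i$ | $m_i$ | $\theta(\tau_i)$ | $\delta_i$ | $a_i$ | $r_i$ |
|---|---|---|---|---|---|---|
| 1 | 4/5 | 646 | 0.830046 | 0.00728855 | 1.5694 | 0.9905 |
| 2 | 1/5 | 2371 | 0.986877 | 0.00198683 | 1.5703 | 0.9974 |

We need only the bounds $|a_i-\pi/2|<0.002$, $\kappa>1.09$ and $0.98<r_1r_2<1$. Let $G=F_{\tau_2}^{m_2}\circ F_{\tau_1}^{m_1}$. The matrix $dG(x)/(r_1r_2)$ has determinant $1$, and by (8) its trace is
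$$2\cos a_1\cos a_2-(\kappa+\kappa^{-1})\sin a_1\sin a_2<-2.007.$$
It therefore has a real eigenvalue less than $-1.08$. So $dG(x)$ has one eigenvalue less than $-1.05$ and one in $(-1,0)$. Lemma 2 with $\Omega=M$ completes the proof. □

The example also refutes [7, Lemma 5(i)] directly. Since $\nabla A(x)=0$, the Jacobi equation gives $\|dW_\lambda(x)w\|=\cosh\lambda>1$ for every $\lambda>0$.

## 7 Concluding remarks

The convergence statement of [7] is valid exactly on flat Hadamard manifolds. Theorem 1 contains that case in full and extends it to curved manifolds under explicit conditions, whose constants we do not claim to be optimal. By Theorem 2, reducing the step size relative to $\alpha$ cannot by itself repair the original statement.

Our counterexamples use two step sizes and a field $B$ with a rotational part. They do not decide whether Statement C holds for constant steps. Nor do they decide the special cases stated in [7, Theorems 3 and 4], whose published proofs rely on Statement C.

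## References

1. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
3. Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. (2) **79**, 663–683 (2009)
4. Li, C., López, G., Martín-Márquez, V., Wang, J.H.: Resolvents of set-valued monotone vector fields in Hadamard manifolds. Set-Valued Var. Anal. **19**, 361–383 (2011)
5. Al-Homidan, S., Ansari, Q.H., Babu, F.: Halpern- and Mann-type algorithms for fixed points and inclusion problems on Hadamard manifolds. Numer. Funct. Anal. Optim. **40**, 621–653 (2019)
6. Ansari, Q.H., Babu, F.: Proximal point algorithm for inclusion problems in Hadamard manifolds with applications. Optim. Lett. **15**, 901–921 (2021)
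7. Chaipunya, P., Khammahawong, K., Kumam, P.: Iterative algorithm for singularities of inclusion problems in Hadamard manifolds. J. Inequal. Appl. (2021). doi:10.1186/s13660-021-02676-x
8. Ghirardelli, M., Owren, B., Celledoni, E.: Conditional stability of the Euler method on Riemannian manifolds. arXiv:2503.09434
9. Cheng, X., Zhang, J., Sra, S.: Efficient sampling on Riemannian manifolds via Langevin MCMC. arXiv:2402.10357
10. Zhang, H., Sra, S.: First-order methods for geodesically convex optimization. arXiv:1602.06053
11. von Koch, H., Valkonen, T.: Forward-backward splitting in bilaterally bounded Alexandrov spaces. arXiv:2503.24126
12. Bergmann, R., Jasa, H., John, P., Pfeffer, M.: The intrinsic Riemannian proximal gradient method for convex optimization. arXiv:2507.16055
13. Liberzon, D.: Switching in Systems and Control. Birkhäuser, Boston (2003)
14. Sakai, T.: Riemannian Geometry. Am. Math. Soc., Providence (1996)
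15. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-positive Curvature. Springer, Berlin (1999)
16. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
17. Kristály, A., Li, C., López-Acedo, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? arXiv:1408.0591
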